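\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\arabic*)}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bX}{\mathbb X}
\newcommand{\bY}{\mathbb Y}
\newcommand{\bW}{\mathbb W}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\Law}{\mathscr L}
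\newcommand{\dd}{\,\mathrm d}

\title{Optimal stopping determines the filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For processes with their natural filtration, the weak adapted topology is generated by the values of optimal stopping problems. A general filtration carries much more information, namely the Hoover--Keisler hierarchy of predictions of predictions. The topologies of Aldous and Hellwig see only its first level.

We prove that optimal stopping sees \emph{the whole hierarchy}. In discrete and in continuous time, stopping values determine the adapted distribution, and their convergence is equivalent to weak adapted convergence, at every process without `silent news'. This covers natural filtrations and, in an arbitrary filtration, all processes with atomless transitions and all continuous semimartingales with strictly increasing quadratic variation. For the latter it is enough to use rewards which depend on time, the current state and one moving average. For Brownian motion with drift in dimension at least two, time and the current state suffice. Without a hypothesis the result is false, even for martingales with three dates. It holds for all processes if rewards may also depend on an independent noise.
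\end{abstract}

\maketitle

{\bf Keywords:} optimal stopping, adapted distribution, weak adapted topology, filtered processes, purification, branching particle systems

\section{Introduction}

\subsection{Outline}
Backhoff-Veraguas, Bartl, Beiglb\"ock and Eder \cite{BBBE} proved that five topologies on the laws of discrete time processes coincide. Four of them are built from couplings or conditional laws. The fifth is the coarsest one for which optimal stopping values are continuous. This last description makes the common topology canonical: every distinction it draws matters for some decision problem of the simplest kind.

The theory has since moved from laws to processes with general filtrations, which form the completion of the space of laws \cite{BBP,BBPSZ}. There the five topologies come apart. The two transport topologies still agree, and they describe convergence of the adapted distributions of Hoover and Keisler \cite{HoKe84}. The topologies of Aldous \cite{Al81} and Hellwig \cite{He96} are strictly coarser, and optimal stopping is not continuous for them. As far as we know, the position of the optimal stopping topology has not been determined.

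One might expect it to be far too coarse. An agent who stops compares two real numbers at each date, whereas an adapted distribution is a measure on measures on measures, iterated once per date. In financial terms, European options determine the law of a process, and we ask whether American options determine its filtration.

We show that they do, under a mild condition which cannot be dropped. We first recall the setting and explain this condition.

\subsection{Filtered processes and the weak adapted topology}
A \emph{filtered process} $\bX=(\Omega,\F,\P,(\F_t)_t,X)$ is an adapted process together with its stochastic basis. We consider two settings.

In \emph{discrete time}, $t\in\{1,\dots,N\}$ and $X_t$ takes values in a Polish space $\mathcal X_t$. We write $S_t:=(X_1,\dots,X_t)$ and define the \emph{information process} by
\begin{equation}\label{eq:Z}
 Z_N:=S_N,\qquad Z_t:=\big(S_t,\Law(Z_{t+1}\,|\,\F_t)\big).
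\end{equation}
Up to a reparametrization, the law of $Z_1$ is the nested distribution of Pflug \cite{Pf09}.

In \emph{continuous time}, $t\in[0,1]$, the filtration satisfies the usual conditions, and $X$ has continuous paths in $\R^d$.

In both settings, an \emph{adapted function} is obtained from variables $f(X)$, with $f$ bounded and continuous, by finitely many operations of two kinds: composition with a bounded continuous function of several variables, and conditional expectation given some $\F_t$. Two filtered processes have the same \emph{adapted distribution}, written $\bX\equiv\bY$, if every adapted function has the same expectation for both.

In continuous time, a coupling $\pi$ of the bases of $\bX$ and $\bY$ is \emph{$\varepsilon$-bicausal} if, for all $t$, the $\sigma$-algebras $\F^{\bY}_t$ and $\F^{\bX}_1$ are conditionally independent given $\F^{\bX}_{(t+\varepsilon)\wedge1}$, and likewise with $\bX$ and $\bY$ exchanged. Set
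\[
 \AW(\bX,\bY):=\inf\Big\{\varepsilon+\E^\pi\big[1\wedge\sup_t|X_t-Y_t|\big]:\ \varepsilon\ge0,\ \pi\text{ is $\varepsilon$-bicausal}\Big\}.
\]
In discrete time one uses the analogous definition with $\varepsilon=0$ and complete metrics on the $\mathcal X_t$. The topology of $\AW$ is the \emph{weak adapted topology}.

\subsection{The optimal stopping topology}
Let $AC$ be the set of rewards $L=(L_t)_t$ such that $L_t(x)$ is bounded, continuous in $(t,x)$, and depends only on the path $x$ up to time $t$. We call $L$ a \emph{state reward} if $L_t(x)=g(t,x_t)$. Put
\[
 v^L(\bX):=\sup\{\E[L_\tau(X)]:\tau\text{ is an $(\F_t)$-stopping time}\}.
\]
The stopper may use the whole filtration, but the reward sees only the path. The \emph{optimal stopping topology} is generated by the maps $v^L$, $L\in AC$.

We use the following known facts. For discrete time see \cite[Theorems 1.2, 1.5--1.7 and 3.10]{BBP}. For continuous time see \cite[Theorems 1.5--1.7 and 1.10]{BBPSZ}, which builds on \cite{HoKe84,BPSZ}.

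\begin{theorem}[\cite{BBP,BBPSZ}]\label{thm:known}
In both settings the following hold.
\begin{enumerate}
\item $\AW$ is a pseudometric, and $\AW(\bX,\bY)=0$ if and only if $\bX\equiv\bY$.
\item A sequence of filtered processes with tight path laws has an $\AW$-convergent subsequence.
\item $v^L$ is $\AW$-continuous for every $L\in AC$.
\end{enumerate}
In discrete time, $\equiv$ is equality of the laws of $Z_1$, and $\AW$-convergence is weak convergence of these laws.
\end{theorem}

\subsection{Silent news}

\begin{definition}\label{def:nsn}
A discrete time filtered process has \emph{no silent news} if the following holds for each $t<N$. If $Z',Z''$ are drawn independently from $\Law(Z_{t+1}|\F_t)$ and $S',S''$ are their path components, then almost surely
\[
 S'=S''\quad\Longrightarrow\quad Z'=Z''.
\]
\end{definition}

In words, run the next step twice from the same state of information. The two runs may learn different things, but then their paths have to differ. The path need not reveal anything about \emph{what} was learned.

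The condition holds for the natural filtration, since $Z_{t+1}$ is then a function of $S_{t+1}$. It holds in any filtration for which the laws $\Law(X_{t+1}|\F_t)$ are atomless, since then $S'\neq S''$. It is automatic for $N\le2$.

In continuous time, the \emph{skeleton} of $\bX$ at times $0\le t_1<\dots<t_N<1$ is the discrete time process $(X|_{[0,t_i]})_i$ with filtration $(\F_{t_i})_i$. We identify its history $S_i$ with $X|_{[0,t_i]}$. By two \emph{continuations after $s$} we mean two paths $X',X''$ drawn independently from $\Law(X|\F_s)$. They agree on $[0,s]$.

\begin{definition}\label{def:ct}
A continuous time filtered process has one of the following properties if the stated condition holds for some dense set $T\subseteq[0,1)$.
\begin{enumerate}
\item It has \emph{no silent news} if no skeleton with times in $T$ has silent news.
\item It is \emph{diffuse} if, for $s\in T$, two continuations after $s$ almost surely agree on no interval $[0,t]$ with $t>s$.
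\item It is \emph{non-colliding} if, for $s\in T$, two continuations after $s$ almost surely satisfy $X'_t\ne X''_t$ for all $t\in(s,1)$.
\end{enumerate}
We call it \emph{naturally filtered} if $(\F_t)_t$ is the usual augmentation of the filtration generated by $X$.
\end{definition}

Clearly (3) implies (2), and (2) implies (1). Lemma~\ref{lem:examples} gives the main examples. Naturally filtered processes have no silent news. In an arbitrary filtration, continuous semimartingales with strictly increasing quadratic variation are diffuse, and Brownian motions with square integrable drift are non-colliding if $d\ge2$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $\bX$ be a filtered process without silent news, in discrete or continuous time. For arbitrary filtered processes $\bX^n$ the following are equivalent:
\begin{enumerate}
\item $\bX^n\to\bX$ in the weak adapted topology;
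\item $v^L(\bX^n)\to v^L(\bX)$ for all $L\in AC$.
\end{enumerate}
In particular, every filtered process with the same optimal stopping values as $\bX$ has the same adapted distribution as $\bX$.
\end{theorem}

\subsubsection{Rewards which do not see the path}
The classical stability theory of optimal stopping \cite{Al81,CoTo07} concerns state rewards. In continuous time even this small class determines the whole hierarchy. For $\lambda\in\R$ put
\[
 A^\lambda_t(x):=\int_0^te^{-\lambda(t-u)}x_u\dd u .
\]

\begin{theorem}\label{thm:state}
Let $\bX$ be a continuous time filtered process.
\begin{enumerate}
\item If $\bX$ is naturally filtered or non-colliding, then Theorem~\ref{thm:main} holds with $AC$ replaced by the rewards $g(t,x_t)$, where $g\in C_b([0,1]\times\R^d)$.
\item If $\bX$ is diffuse, then for Lebesgue-almost every $\lambda$, Theorem~\ref{thm:main} holds with $AC$ replaced by the rewards $g(t,x_t,A^\lambda_t(x))$, where $g\in C_b([0,1]\times\R^{2d})$.
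\end{enumerate}
\end{theorem}

In (2) a single value of $\lambda$ is used, and the exceptional set depends only on $\bX$.

\subsubsection{Two consequences}
The first consequence characterizes the weak adapted topology on the whole space. Write $\bX\otimes\bW$ for the process $(X,W)$ on the product of the two stochastic bases.

\begin{corollary}\label{cor:noise}
Let $\bW$ be a planar Brownian motion. For arbitrary continuous time filtered processes, $\bX^n\to\bX$ in the weak adapted topology if and only if
\[
 \sup_\tau\E[g(\tau,X^n_\tau,W_\tau)]\longrightarrow\sup_\tau\E[g(\tau,X_\tau,W_\tau)]
 \quad\text{for all }g\in C_b([0,1]\times\R^{d+2}),
\]
where $\tau$ runs through the stopping times of $\bX^n\otimes\bW$ and $\bX\otimes\bW$, respectively. The same holds in discrete time if $W_1,\dots,W_N$ are independent and uniform on $[0,1]$ and all rewards in $AC$ are admitted.
\end{corollary}

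The second says that the value of any control problem is approximately the value of a fixed portfolio of stopping problems, simultaneously in all models from a compact class. In discrete time consider
\begin{equation}\label{eq:control}
 w(\bX):=\sup\{\E[c(X,a_1,\dots,a_N)]:a_t\text{ is $\F_t$-measurable with values in }\mathcal A\},
\end{equation}
where $\mathcal A$ is a compact metric space and $c$ is bounded and continuous.

\begin{corollary}\label{cor:span}
Let $K$ be an $\AW$-compact set of discrete time processes without silent news. For every $w$ as in \eqref{eq:control} and every $\varepsilon>0$ there are $L^1,\dots,L^m\in AC$ and $\alpha_1,\dots,\alpha_m\in\R$ such that
\[
 \sup_{\bX\in K}\Big|w(\bX)-\sum_{j=1}^m\alpha_jv^{L^j}(\bX)\Big|\le\varepsilon .
\]
\end{corollary}

\subsubsection{The hypothesis cannot be dropped}
On the space of all filtered processes, the optimal stopping topology is strictly coarser than the weak adapted topology. No bounded number of further decisions repairs this.

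\begin{theorem}\label{thm:counter}
Let $N\ge3$ and $k\ge2$. There are filtered martingales $\bX\not\equiv\bY$ with values in $\{-1,0,1\}$ which give the same value to every problem \eqref{eq:control} with $|\mathcal A|\le k$, and hence to every optimal stopping problem. In continuous time there are continuous martingales $\bX\not\equiv\bY$ with $v^L(\bX)=v^L(\bY)$ for all $L\in AC$.
\end{theorem}

We do not characterize those processes with silent news which are nevertheless determined by their stopping values. We also do not know whether the moving average in Theorem~\ref{thm:state}(2) is needed for one-dimensional Brownian motion with drift in a general filtration. In discrete time, state rewards do not suffice even when transitions have densities (Example~\ref{ex:rotation}).

\subsection{Further remarks on related work}

\subsubsection{Optimal stopping and adapted topologies}
When all processes carry their natural filtration, Theorem~\ref{thm:main} is due to \cite{BBBE} in discrete time and to Bartl, Beiglb\"ock, Pammer, Schrott and Zhang \cite[Theorem 1.1]{BBPSZ} in continuous time. Both use path-dependent rewards. The proof in \cite{BBBE} recovers Hellwig's conditional laws from problems with two exercise dates, which is all that a natural filtration requires.

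For general filtrations, Bartl, Beiglb\"ock and Pammer \cite{BBP} showed that no fixed number of levels of the hierarchy determines stopping values for all horizons; see also \cite[Remark 1.8]{BBPSZ}. They relate this to Aldous' question of which framework is natural for the continuity of optimal stopping. Our results go in the converse direction. Pammer \cite[Theorems 8 and 11]{Pa} identifies the symmetrized causal topology for general filtrations, and the optimal stopping topology for natural ones. The compactness argument in Lemma~\ref{lem:compact} is the one used there.

That European options determine marginal laws goes back to Breeden and Litzenberger \cite{BrLi78}. The dependence of American option prices on the filtration is stressed by Hobson and Neuberger \cite{HoNe17}.

\subsubsection{Ideas from other areas}
We use the noise in the path to imitate a randomly chosen reward. This is purification in the sense of Dvoretzky, Wald and Wolfowitz \cite{DWW51}. Part (1) of Lemma~\ref{lem:pure} is essentially due to Aumann, Katznelson, Radner, Rosenthal and Weiss \cite{AKRRW83}; part (2) is a variant which tolerates atoms. For state rewards we represent nonlinear backward recursions by branching particles, as in McKean \cite{Mc75}. The recovery of a genealogy from particle positions has been studied for super-Brownian motion by Barlow and Perkins \cite{BaPe94}.

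\section{Preparations}

In Section~\ref{sec:discrete} we prove Theorem~\ref{thm:main} in discrete time, and Corollary~\ref{cor:span}. In Section~\ref{sec:continuous} we pass to continuous time. Section~\ref{sec:state} treats state rewards and proves Theorem~\ref{thm:state} and Corollary~\ref{cor:noise}. Section~\ref{sec:examples} contains the counterexamples.

All our convergence statements reduce to uniqueness statements.

\begin{lemma}\label{lem:compact}
Let $\mathcal R\subseteq AC$. Suppose that every $\bY$ with $v^L(\bY)=v^L(\bX)$ for all $L\in\mathcal R$ satisfies $\bY\equiv\bX$. If the path laws of $\bX^n$ are tight and $v^L(\bX^n)\to v^L(\bX)$ for all $L\in\mathcal R$, then $\AW(\bX^n,\bX)\to0$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:known}, every subsequence has a further subsequence converging to some $\bY$, and $v^L(\bY)=v^L(\bX)$ for $L\in\mathcal R$. Hence $\AW(\bY,\bX)=0$.
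\end{proof}

\subsection{Notation}
Measurability is understood up to null sets. On each Polish space we fix a sequence $(\Pi_n)_n$ of finite Borel partitions, each refining the previous one, which generates the Borel $\sigma$-algebra. For a finite measure $\kappa$,
\begin{equation}\label{eq:atoms}
 \sum_{B\in\Pi_n}\kappa(B)^2\ \downarrow\ (\kappa\otimes\kappa)(\text{diagonal})=\sum_s\kappa(\{s\})^2 .
\end{equation}

\subsubsection{Two processes on one space}
To compare $\bX$ and $\bY$ we use their \emph{joint space}. This is the disjoint union of the two bases, with the probability $\frac12(\P^{\bX}+\P^{\bY})$, where an event belongs to $\F_t$ if both of its traces do. We write $X$ for the process which is $X$ on the first part and $Y$ on the second. The two parts are known at the first date, so conditional expectations and the variables $Z_t$ are computed on each part separately.

A random variable on the joint space is \emph{balanced} if it has the same law under $\P^{\bX}$ and $\P^{\bY}$. Limits in probability of balanced variables are balanced.

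\subsubsection{Snell envelopes}
For a bounded Borel reward $L$ in discrete time, put
\[
 V^L_N:=L_N(S_N),\qquad V^L_t:=L_t(S_t)\vee\E[V^L_{t+1}\,|\,\F_t].
\]
Then $v^L=\E[V^L_1]$. The variable $V^L_t$ is a Borel function of $Z_t$, and it depends on $L$ only through $L_t,\dots,L_N$.

\begin{lemma}\label{lem:balanced}
In discrete time, suppose that $v^L(\bX)=v^L(\bY)$ for all $L\in AC$. Then $V^L_t$ is balanced for all $t$ and all bounded Borel rewards $L$. The same holds if both the hypothesis and the conclusion are restricted to state rewards.
\end{lemma}
\begin{proof}
We have $|v^L-v^{L'}|\le\sum_t\E|L_t-L'_t|$, and bounded continuous functions are dense in $L^1$ of any finite measure on a Polish space. So the values agree for Borel rewards. Now replace $L_t$ by $L_t\vee c$, and replace the earlier rewards by a constant below all the remaining ones. The new value is $\E[V^L_t\vee c]$. These numbers, for $c\in\R$, determine the law of $V^L_t$.
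\end{proof}

\subsection{Purification}
Lemma~\ref{lem:balanced} gives the law of one Snell envelope at a time. Joint laws would follow if Snell envelopes could be added. The next lemma provides a substitute.

A set $\V$ of random variables is \emph{stable under gluing along $S$} if $\sum_j1_{B_j}(S)V_j\in\V$ for every finite Borel partition $(B_j)_j$ and all $V_j\in\V$.

\begin{lemma}\label{lem:pure}
Let $S$ be a random variable in a Polish space and $\G$ a sub-$\sigma$-algebra. Put
\[
 \kappa:=\Law(S|\G),\qquad D:=\{\kappa(\{S\})=0\}\in\G\vee\sigma(S).
\]
Let $\V$ be a set of bounded random variables which is stable under gluing along $S$, and let $V_0,\dots,V_m\in\V$.
\begin{enumerate}
\item If $\P(D)=1$, every convex combination of the $\E[V_j|\G]$ is an $L^2$-limit of variables $\E[V|\G]$ with $V\in\V$.
\item If $\V$ is stable under multiplication by positive constants, then
\[
 \E[V_0+1_D(V_1+\dots+V_m)\,|\,\G]
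\]
is a limit in probability of variables $\E[V|\G]$ with $V\in\V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|V_j|\le K$ for all $j$, and let $(p_0,\dots,p_m)$ be a probability vector. On an auxiliary space, give the cells $B\in\Pi_n$ independent labels $J_B$ with this law. For every outcome of the labels,
\[
 V:=\sum_{B\in\Pi_n}1_B(S)V_{J_B}\in\V .
\]
Let $\kappa^c$ be the atomless part of $\kappa$, so that $\P(D,\,S\in B\,|\,\G)=\kappa^c(B)$. At a fixed point of the original space, $\E[1_DV|\G]$ is a sum of independent functions of the labels, one for each cell. Its mean over the labels is $\sum_jp_j\E[1_DV_j|\G]$, and its variance is at most $K^2\sum_B\kappa^c(B)^2$. By \eqref{eq:atoms} and bounded convergence,
\begin{equation}\label{eq:lln}
 \E[1_DV|\G]\longrightarrow\sum_jp_j\E[1_DV_j|\G]\qquad(n\to\infty)
\end{equation}
in $L^2$ of the product space. Choosing a suitable outcome of the labels for each $n$ proves (1).

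For (2) we may assume $m\ge1$. Let $0<p<1/m$, and apply the construction to $V_0,V_1/p,\dots,V_m/p$ with weights $1-mp,p,\dots,p$. The limit in \eqref{eq:lln} is then within $Kmp$ of $\E[1_D(V_0+\dots+V_m)|\G]$. On the atoms we have
\[
 R:=\big|\E[1_{D^c}(V-V_0)|\G]\big|\le\frac{2K}p\sum_s\kappa(\{s\})\,1_{\{\text{the cell of $s$ has a label}\ \ne0\}} .
\]
Since $r\mapsto1\wedge r$ is subadditive, the mean of $1\wedge R$ over the labels is at most
\[
 m\sum_s\big(p\wedge2K\kappa(\{s\})\big).
\]
This bound does not depend on $n$, is at most $2Km$, and tends to $0$ with $p$. Choose $p$ small, then $n$ large, and then a suitable outcome of the labels.
\end{proof}

\section{Discrete time}\label{sec:discrete}

\begin{proposition}\label{prop:discrete}
Let $\bX,\bY$ be discrete time filtered processes with $v^L(\bX)=v^L(\bY)$ for all $L\in AC$. If $\bX$ has no silent news, then $\bX\equiv\bY$.
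\end{proposition}
\begin{proof}
We work on the joint space. Let $\V_t$ be the set of bounded random variables which are limits in probability of Snell envelopes $V^L_t$ with bounded Borel rewards $L\le0$. It has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Its elements are nonpositive, $\sigma(Z_t)$-measurable and balanced. It contains every bounded limit in probability of its elements.
\item It contains $-1$ and is stable under gluing along $S_t$. If $V\in\V_t$, $c\le0$, and $h\ge0$ is bounded and Borel, then $h(S_t)V$ and $V\vee c$ belong to $\V_t$.
\item If $V\in\V_{t+1}$, then $\E[V|\F_t]\in\V_t$.
\end{enumerate}
Property (a) follows from Lemma~\ref{lem:balanced}. For (b), glue the rewards $L_t,\dots,L_N$, or multiply them by $h(S_t)$, or replace $L_t$ by $L_t\vee c$. For (c), truncate the approximating envelopes from below as in (b), so that they converge in $L^1$, and take for $L_t$ a sufficiently negative constant.

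If $\K\subseteq\V_t$ is a convex cone, the variables $e^U$, $U\in\K$, are balanced and form a class closed under multiplication. By the monotone class theorem,
\begin{equation}\label{eq:cone}
 \P^{\bX}=\P^{\bY}\quad\text{on }\sigma(\K).
\end{equation}
So the proposition follows from the case $t=1$ of the next claim.

\medskip\noindent
\emph{Claim. There is a convex cone $\K_t\subseteq\V_t$ which contains $-1$, is stable under multiplication by bounded Borel $h(S_t)\ge0$, and generates $\sigma(Z_t)$.}
\medskip

For $t=N$ take all nonpositive bounded Borel functions of $S_N$. Suppose that $\K_{t+1}$ has been constructed. Let $D$ be the event of Lemma~\ref{lem:pure} for $S=S_{t+1}$ and $\G=\F_t$, and put
\[
 \K_t:=\big\{\E[U+1_D(V_1+\dots+V_m)\,|\,\F_t]:\ U\in\K_{t+1},\ m\ge0,\ V_j\in\V_{t+1}\big\}.
\]
This is a convex cone which contains $-1$ and is stable under multiplication by $h(S_t)\ge0$. By Lemma~\ref{lem:pure}(2) and (a)--(c), it is contained in $\V_t$. Thus $\cH:=\sigma(\K_t)$ satisfies $\sigma(S_t)\subseteq\cH\subseteq\sigma(Z_t)$. It remains to show that $\Law(Z_{t+1}|\F_t)$ is $\cH$-measurable. Fix $U\in\K_{t+1}$ and a continuous $\varphi:\R\to\R$.

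\smallskip\emph{Step 1: the atomless part.}
The variables $\E[-1_D|\F_t]$ and $\E[1_D(U\vee c)|\F_t]$, $c\le0$, lie in $\K_t$. On a compact interval in $(-\infty,0]$, the functions $1$ and $u\mapsto u\vee c$ span all continuous piecewise linear functions. Hence
\begin{equation}\label{eq:step1}
 \E[1_D\varphi(U)\,|\,\F_t]\ \text{ is $\cH$-measurable.}
\end{equation}

\smallskip\emph{Step 2: the atoms.}
For $U'\in\K_{t+1}$, the variable $\E[1_{D^c}U'|\F_t]$ is a difference of two elements of $\K_t$. So for every Borel set $B$ both
\[
 \alpha_B:=\E[1_{D^c}1_B(S_{t+1})\,|\,\F_t]\quad\text{and}\quad\beta_B:=\E[1_{D^c}1_B(S_{t+1})U\,|\,\F_t]
\]
are $\cH$-measurable. Let $U_n$ be the conditional expectation of $U$ given $\F_t$, the event $D$, and the cell of $\Pi_n$ containing $S_{t+1}$. On $D^c\cap\{S_{t+1}\in B\}$, $B\in\Pi_n$, we have $U_n=\beta_B/\alpha_B$. With the convention $0/0=0$, this gives
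\[
 \E[1_{D^c}\varphi(U_n)\,|\,\F_t]=\sum_{B\in\Pi_n}\alpha_B\,\varphi(\beta_B/\alpha_B).
\]
By martingale convergence, $U_n\to\bar U:=\E[U\,|\,\F_t\vee\sigma(S_{t+1})]$. Hence
\begin{equation}\label{eq:step2}
 \E[1_{D^c}\varphi(\bar U)\,|\,\F_t]\ \text{ is $\cH$-measurable.}
\end{equation}

\smallskip\emph{Step 3: passing the hypothesis from $\bX$ to $\bY$.}
Under each of $\P^{\bX}$ and $\P^{\bY}$,
\begin{equation}\label{eq:var}
 \E[1_{D^c}(U-\bar U)^2]=\E[U^2]-\E\big[\E[1_DU^2+1_{D^c}\bar U^2\,|\,\F_t]\big].
\end{equation}
The first term on the right is the same under both measures, because $U$ is balanced. So is the second, by \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:cone} for $\K_t$.

Under $\P^{\bX}$, Definition~\ref{def:nsn} says that conditioning $\Law(Z_{t+1}|\F_t)$ on an atom of its path component gives a Dirac mass. As $U$ is a function of $Z_{t+1}$, we get $U=\bar U$ on $D^c$. Thus \eqref{eq:var} vanishes under $\P^{\bX}$, and therefore also under $\P^{\bY}$. So $U=\bar U$ on $D^c$ in the whole joint space.

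\smallskip\emph{Step 4: conclusion.}
Adding \eqref{eq:step1} and \eqref{eq:step2} for $\varphi=\exp$ shows that $\E[e^U|\F_t]$ is $\cH$-measurable for all $U\in\K_{t+1}$. The variables $e^U$ are closed under multiplication and generate $\sigma(Z_{t+1})$. By the monotone class theorem, $\E[f(Z_{t+1})|\F_t]$ is $\cH$-measurable for all bounded Borel $f$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in discrete time]
(1) implies (2) by Theorem~\ref{thm:known}. Assume (2). Rewards which are very negative before time $N$ show that the path laws converge weakly, so they are tight. Now apply Proposition~\ref{prop:discrete} and Lemma~\ref{lem:compact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:span}]
By dynamic programming, $w$ and every $v^L$ have the form $\bX\mapsto\E[F(Z_1)]$, with $F$ bounded, continuous and independent of $\bX$. Regard $K$ as a compact set of laws of $Z_1$. By the Hahn--Banach and Riesz theorems, it suffices to show that a signed measure on $K$ which annihilates all $v^L$ also annihilates $w$.

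The constants are among the $v^L$, so such a measure is a multiple of $\Lambda-\Lambda'$ for probabilities $\Lambda,\Lambda'$ on $K$. The barycentre of $\Lambda$ is the law of $Z_1$ for the following process: draw a model from $\Lambda$, reveal it at the first date, and run it. This process has no silent news, and its values are $\int v^L\dd\Lambda$ and $\int w\dd\Lambda$. The same holds for $\Lambda'$. By Proposition~\ref{prop:discrete} the two barycentres agree, so $\int w\dd\Lambda=\int w\dd\Lambda'$.
\end{proof}

\section{Continuous time}\label{sec:continuous}

We first verify the examples announced in the introduction.

\begin{lemma}\label{lem:examples}
Let $\bX$ be a continuous time filtered process.
\begin{enumerate}
\item If $\bX$ is naturally filtered, then $\F_t=\sigma(X|_{[0,t]})$ for all but countably many $t$. In particular $\bX$ has no silent news.
\item If $X$ is a semimartingale and $\sum_i[X^i]$ is strictly increasing, then $\bX$ is diffuse.
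\item Let $d\ge2$ and $X_t=X_0+B_t+\int_0^tb_u\dd u$, where $B$ is an $(\F_t)$-Brownian motion and $b$ is progressively measurable with $\int_0^1|b_u|^2\dd u<\infty$ a.s. Then $\bX$ is non-colliding.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The spaces $L^2(\F_t)\ominus L^2(\sigma(X|_{[0,t]}))$ are mutually orthogonal subspaces of the separable space $L^2(\sigma(X))$. So only countably many are nonzero. Skeletons which avoid these times carry their natural filtration.

(2) Write $X=M+A$, with $M$ a continuous local martingale and $A$ of finite variation. Draw two independent copies from $\Law((M,A)|\F_s)$. Under almost every conditional law, $M'$ and $M''$ are independent continuous local martingales after time $s$. Hence $\sum_i[X'^i,X''^i]$ is constant on $[s,1]$, while $\sum_i[X'^i]$ is strictly increasing. Brackets are limits in probability of sums of products of increments. So $X'$ and $X''$ agree on $[s,t]$ with probability zero, for each $t>s$.

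(3) By Girsanov's theorem and localization, the conditional law of $(X_t-X_s)_{t\ge s}$ given $\F_s$ is almost surely absolutely continuous with respect to Wiener measure. In dimension $d\ge2$, two independent Brownian motions with a common starting point never meet again.
\end{proof}

Besides the skeleton at $t_1<\dots<t_N<1$, we use the \emph{sampled process} $(X_{t_i})_i$ with filtration $(\F_{t_i})_i$.

\begin{lemma}\label{lem:bermudan}
If $v^L(\bX)=v^L(\bY)$ for all $L\in AC$, the same is true of their skeletons at any given times. If the values agree for state rewards, then their sampled processes have the same values for state rewards.
\end{lemma}
\begin{proof}
Let $g_1,\dots,g_N\in C_b(\R^d)$. After adding a constant we may assume $g_i\ge0$. For small $h>0$, let $\chi_h$ be the tent function with support $[0,2h]$ and $\chi_h(h)=1$. Put
\[
 L^h_t(x):=\sum_i\chi_h(t-t_i)g_i(x_t),\qquad
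 \delta_h:=\E\Big[\max_i\sup_{t\in[t_i,t_i+2h]}|g_i(X_t)-g_i(X_{t_i})|\Big].
\]
Let $u(h)$ be the value of the discrete problem with rewards $g_i(X_{t_i})$ and filtration $(\F_{t_i+h})_i$. Then
\[
 u(0)-\delta_h\le v^{L^h}(\bX)\le u(2h)+\delta_h .
\]
For the first inequality, stop at $t_i+h$ instead of $t_i$. For the second, replace $\tau$ by the first index $i$ with $\tau\le t_i+2h$, or by $N$ if there is none.

As $h\downarrow0$, path continuity gives $\delta_h\to0$. Right-continuity of the filtration and backward induction give $u(2h)\to u(0)$. So $u(0)=\lim_hv^{L^h}(\bX)$, and likewise for $\bY$. For skeletons use $g_i(x|_{[0,t_i]})$ in place of $g_i(x_t)$; then no error $\delta_h$ occurs.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $T\subseteq[0,1)$ be dense. If the skeletons of $\bX$ and $\bY$ have the same adapted distribution for all choices of times in $T$, then $\bX\equiv\bY$.
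\end{lemma}
\begin{proof}
On the joint space, every adapted function is an $L^1$-limit of adapted functions of such skeletons. This follows by induction on its construction. Approximate $f(X)$ by evaluating $f$ at polygonal interpolations of $X$ with nodes in $T$. For $t<1$, approximate $\E[\,\cdot\,|\F_t]$ by $\E[\,\cdot\,|\F_{t'}]$ with $T\ni t'\downarrow t$. Conditioning on $\F_1$ has no effect, and composition with bounded continuous functions preserves $L^1$-convergence.
\end{proof}

Tightness does not have to be assumed, even for state rewards.

\begin{lemma}\label{lem:weak}
If $v^L(\bX^n)\to v^L(\bX)$ for all state rewards $L\in AC$, then $X^n\to X$ in law in $C([0,1],\R^d)$.
\end{lemma}
\begin{proof}
Let $\psi:[0,1]\times\R^d\to\R$ be continuous and put $m(x):=\max_t\psi(t,x_t)$. For $c\in\R$ and $\delta>0$, choose a continuous $g$ with $1_{\{\psi\ge c\}}\le g\le1_{\{\psi>c-\delta\}}$. Every filtered process $\bY$ satisfies
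\[
 \P(m(Y)\ge c)\le\sup_\tau\E[g(\tau,Y_\tau)]\le\P(m(Y)>c-\delta),
\]
where the first inequality comes from the hitting time of $\{\psi\ge c\}$. It follows that $m(X^n)\to m(X)$ in law.

For $\psi(t,y)=\max_{j\le l}(|y-x^j_t|-r_j)$, the set $\{m<0\}$ is the intersection of the open balls with centres $x^j$ and radii $r_j$. If the corresponding spheres are null for the law of $X$, the probabilities of this intersection therefore converge. Such intersections form a $\pi$-system, and every open set is a countable union of its members. This implies weak convergence \cite[Theorem 2.2]{Bi99}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in continuous time]
Again (1) implies (2) by Theorem~\ref{thm:known}. If $\bY$ has the same values as $\bX$, then $\bY\equiv\bX$ by Lemma~\ref{lem:bermudan}, Proposition~\ref{prop:discrete} and Lemma~\ref{lem:dense}. So (2) implies (1) by Lemmas~\ref{lem:weak} and~\ref{lem:compact}.
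\end{proof}

\section{State rewards}\label{sec:state}

Section~\ref{sec:discrete} relies on rewards which remember the cell through which the path went. State rewards have no such memory. Purification still lets them imitate products and powers. We show that this reveals the positions of a branching system of copies of the process, and then read the genealogy off the positions.

\subsection{Products and powers}

\begin{lemma}\label{lem:powers}
Let $\bX,\bY$ be discrete time processes with dates $1,\dots,M$ and the same values for state rewards. Suppose that, on the joint space, $\Law(X_{i+1}|\F_i)$ is almost surely atomless for each $i<M$. Given Borel functions $a_i$ with values in $[0,1]$ and integers $k_i\ge1$, put
\begin{equation}\label{eq:recursion}
 U_M:=a_M(X_M),\qquad U_i:=a_i(X_i)\,\E[U_{i+1}\,|\,\F_i]^{k_i}.
\end{equation}
Then $U_1$ has the same expectation under $\P^{\bX}$ and $\P^{\bY}$.
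\end{lemma}
\begin{proof}
The case $M=1$ is Lemma~\ref{lem:balanced}, so let $M\ge2$. Let $\U_i$ be the $L^1$-closure of the set of Snell envelopes $V^L_i$ of bounded Borel state rewards. Its elements are balanced. It is stable under $V\mapsto\alpha V+\beta$ for constants $\alpha>0$ and $\beta\in\R$, and under $V\mapsto\ell(X_i)\vee V$ for bounded Borel $\ell$. Moreover $\E[\,\cdot\,|\F_{i-1}]$ maps $\U_i$ into $\U_{i-1}$.

We express a power as a mixture of maxima. Fix $k\ge1$. Let $\rho$ be the law on $[0,1]$ with distribution function $\ell^{k-1}$, so that $\rho=\delta_0$ if $k=1$. For $u\in[0,1]$ we have $\int(\ell\vee u)\,\rho(\mathrm d\ell)=(u^k+k-1)/k$. For $a\in[0,1]$ put
\[
 \rho_a:=\frac a2\,\rho+\Big(1-\frac a2\Big)\delta_{b(a)},\qquad
 b(a):=\frac{2-\frac a2(1-\frac1k)}{1-\frac a2}\in[2,4].
\]
If $q(a,\cdot)$ is the quantile function of $\rho_a$, then
\begin{equation}\label{eq:mixture}
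 2+\frac{a\,u^k}{2k}=\int_0^1\big(q(a,\theta)\vee u\big)\dd\theta,\qquad a,u\in[0,1].
\end{equation}
The integrand is monotone in $\theta$ with values in $[0,4]$. So the Riemann sums converge uniformly in $(a,u)$.

Put $C_i:=\E[U_{i+1}|\F_i]$, which takes values in $[0,1]$. Clearly $C_{M-1}\in\U_{M-1}$. Suppose that $C_i\in\U_i$. The set
\[
 \V:=\{\ell(X_i)\vee C_i:\ell\text{ bounded and Borel}\}\subseteq\U_i
\]
is stable under gluing along $X_i$. By \eqref{eq:mixture}, $2+U_i/(2k_i)$ is a uniform limit of convex combinations of elements of $\V$. If $i\ge2$, Lemma~\ref{lem:pure}(1) gives $2+C_{i-1}/(2k_i)\in\U_{i-1}$, and hence $C_{i-1}\in\U_{i-1}$. By induction we reach $i=1$. There the assertion follows because every element of $\V$ is balanced.
\end{proof}

\subsection{Recovering the genealogy}

\begin{proposition}\label{prop:noncolliding}
Let $\bX,\bY$ be continuous time filtered processes with the same values for state rewards. If $\bX$ is non-colliding, then $\bX\equiv\bY$.
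\end{proposition}
\begin{proof}
Let $T$ be as in Definition~\ref{def:ct}(3); we may take it countable. Fix $s_1<\dots<s_N$ in $T$ with $N\ge2$, and let $(Z_j)_j$ be the information process of this skeleton. By Lemma~\ref{lem:dense}, it suffices to show that $Z_1$ has the same law for $\bX$ and $\bY$.

\smallskip\emph{Step 1: $\bY$ has no atoms.}
Let $s<t$ be in $T$. For a Borel set $B$, the variable $\P(X_t\in B|\F_s)$ is the Snell envelope of a state reward for the process sampled at $s,t$. It is balanced by Lemmas~\ref{lem:bermudan} and~\ref{lem:balanced}. By \eqref{eq:atoms}, the expected sum of the squared atoms of $\Law(X_t|\F_s)$ is the same under $\P^{\bX}$ and $\P^{\bY}$. It vanishes under $\P^{\bX}$. So Lemma~\ref{lem:powers} applies to the sampled processes of $\bX$ and $\bY$ at any times in $T$.

\smallskip\emph{Step 2: a tree of copies.}
Fix $k\ge2$. For either process, attach variables $Z^w$ to the words $w$ of length at most $N-1$ over $\{1,\dots,k\}$. The empty word receives $Z_1$. Given the preceding generations, the children $Z^{w1},\dots,Z^{wk}$ are drawn from the measure which is the second component of $Z^w$, all draws being independent. The words $v$ of length $N-1$ receive paths $X^v\in C([0,s_N],\R^d)$.

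The law of the array $(X^v)_v$ is invariant under the automorphisms of the rooted tree. If $v$ and $v'$ first differ in position $j$, then by the tower property $(X^v,X^{v'})$ is distributed as two continuations after $s_j$, restricted to $[0,s_N]$.

The laws of these arrays, for all $k$, determine the law of $Z_1$. Indeed, they determine the law of the array with $k=\infty$. In that array each $Z^w$ can be recovered from its children: its first component by restricting a path, and its second component as the limit of their empirical measures.

\smallskip\emph{Step 3: the positions.}
Put $\Xi_t:=\sum_v\delta_{X^v_t}$. We show that $(\Xi_t)_{t\in T\cap[0,s_N]}$ has the same law for $\bX$ and $\bY$.

Let $t_1<\dots<t_M=s_N$ be times in $T$ which include all the $s_j$. Let $a_i=e^{-f_i}$ with $f_i\ge0$ bounded and continuous, and put $h(x):=\prod_ia_i(x_{t_i})$. Set $k_i:=k$ if $t_i\in\{s_1,\dots,s_{N-1}\}$, and $k_i:=1$ otherwise. The construction of the array and the tower property give
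\[
 \E\Big[\exp\Big(-\sum_i\int f_i\dd\Xi_{t_i}\Big)\Big]=\E\Big[\prod_vh(X^v)\Big]=\E[H_1],
\]
where $H_M:=h(X)$ and $H_i:=\E[H_{i+1}|\F_{t_i}]^{k_i}$. Put $n_i:=k_i\cdots k_{M-1}$ and $n_M:=1$. Let $U_i$ be given by \eqref{eq:recursion} for the sampled process and the functions $a_i^{n_i}$. Pulling out known factors, backward induction yields
\[
 H_i=U_i\prod_{l<i}a_l(X_{t_l})^{n_i}.
\]
Thus $H_1=U_1$. By Lemma~\ref{lem:powers}, the joint Laplace functionals of the $\Xi_t$ agree for $\bX$ and $\bY$. Hence so do their laws.

\smallskip\emph{Step 4: from positions to the genealogy.}
Call an array of paths $(x^v)_v$ \emph{coherent} if $x^v=x^{v'}$ on $[0,s_j]$ whenever $v,v'$ first differ in position $j$. Call it \emph{separated} if in addition $x^v_t\neq x^{v'}_t$ for all $t\in(s_j,s_N]$. The coherent arrays form a Polish space, in which the separated ones form a Borel set. Both of our random arrays are almost surely coherent, and that of $\bX$ is almost surely separated.

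Let $\Phi$ map a coherent array to $(\Xi_t)_{t\in T\cap[0,s_N]}$. By path continuity, $\Phi$ determines $\Xi_t$ for all $t\le s_N$. For $t\in(s_j,s_{j+1}]$, the point $x^v_t$ depends only on the first $j$ letters of $v$. So a coherent array is separated if and only if $\Xi_t$ has exactly $k^j$ atoms for all $j<N$ and $t\in(s_j,s_{j+1}]$. In particular, being separated depends only on $\Phi$.

Now let $x,y$ be separated arrays with $\Phi(x)=\Phi(y)$. On $[0,s_1]$ they consist of the same single path. On $(s_j,s_{j+1}]$ each consists of $k^j$ continuous curves which never meet, and both occupy the same points. The bijection which matches the curves at time $t$ is locally constant in $t$. It is therefore one permutation $\pi_j$ of the words of length $j$. As $t\downarrow s_j$, each curve converges to the position of its parent, and different parents have different positions at time $s_j$. So $\pi_j$ maps the children of $w$ to the children of $\pi_{j-1}(w)$. Thus $x$ and $y$ differ by an automorphism of the tree.

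Let $F$ be a bounded Borel function of the array which is invariant under automorphisms. We have shown that $F\,1_{\{\text{separated}\}}$ is constant on the fibres of $\Phi$. It is therefore a Borel function of $\Phi$, since disjoint analytic sets can be separated by a Borel set \cite[Theorem 14.7]{Ke95}. By Step 3 it has the same expectation for both arrays.

Taking $F=1$ shows that the array of $\bY$ is almost surely separated as well. So all invariant $F$ have the same expectation for both arrays. Averaging over the finite automorphism group shows that the arrays have the same law, and Step 2 completes the proof.
\end{proof}

\subsection{Natural filtrations}

\begin{proposition}\label{prop:natural}
Proposition~\ref{prop:noncolliding} also holds if $\bX$ is naturally filtered instead of non-colliding.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:weak}, applied to a constant sequence, $X$ and $Y$ have the same law. Let $T$ be the dense set of $s<1$ with $\F^{\bX}_s=\sigma(X|_{[0,s]})$. Take $s\in T$, times $s<t_1<\dots<t_m<1$ and Borel sets $B_i$, and put $h(x):=\prod_i1_{B_i}(x_{t_i})$.

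On the joint space, $1-\E[h(X)|\F_s]$ is the Snell envelope at $s$ for the state rewards $0$ at $s$ and $1_{B_i^c}$ at $t_i$. It is balanced by Lemmas~\ref{lem:bermudan} and~\ref{lem:balanced}. Hence, on the original spaces,
\[
 \big\|\E[h(Y)|\F^{\bY}_s]\big\|_2=\big\|\E\big[h(X)\,\big|\,X|_{[0,s]}\big]\big\|_2=\big\|\E\big[h(Y)\,\big|\,Y|_{[0,s]}\big]\big\|_2 .
\]
The last conditional expectation is an orthogonal projection of the first, so the two are equal. By a monotone class argument, $\Law(Y|\F^{\bY}_s)=\Law(Y\,|\,Y|_{[0,s]})$ for $s\in T$. Backward induction now shows that, for skeletons with times in $T$, the information processes of $\bX$ and $\bY$ are the same function of the path. Apply Lemma~\ref{lem:dense}.
\end{proof}

\subsection{One moving average prevents collisions}

\begin{lemma}\label{lem:sard}
If $\bX$ is diffuse, then $(X,A^\lambda(X))$, with the same filtration, is non-colliding for almost every $\lambda\in\R$.
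\end{lemma}
\begin{proof}
Let $\Delta:[0,1]\to\R$ be continuous and put $G(\lambda,t):=\int_0^te^{\lambda u}\Delta_u\dd u$. Call $\lambda$ \emph{bad for $\Delta$} if there is $t\in(0,1)$ such that
\[
 \Delta_t=0,\qquad G(\lambda,t)=0,\qquad\Delta\text{ does not vanish identically on }[0,t].
\]
We claim that the bad $\lambda$ form a null set. For such $(\lambda,t)$, the entire function $G(\cdot,t)$ is not identically zero, because the moments of $\Delta$ on $[0,t]$ do not all vanish. Let $m\ge1$ be the order of its zero at $\lambda$. The function $G_m:=\partial_\lambda^{m-1}G$ is of class $C^1$, and at $(\lambda,t)$ it satisfies
\[
 G_m=0,\qquad\partial_\lambda G_m\neq0,\qquad\partial_tG_m=t^{m-1}e^{\lambda t}\Delta_t=0 .
\]
By the implicit function theorem, the subset $\{G_m=0,\ \partial_\lambda G_m\ne0\}$ of $\R\times(0,1)$ is a countable union of graphs $\lambda=\gamma(t)$ of $C^1$ functions, with $\gamma'=-\partial_tG_m/\partial_\lambda G_m$. So every bad $\lambda$ is a critical value of one of countably many $C^1$ functions of one variable. Sard's theorem proves the claim.

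Take $T$ in Definition~\ref{def:ct}(2) countable, and let $X',X''$ be two continuations after $s\in T$. Almost surely, if $(X',A^\lambda(X'))$ and $(X'',A^\lambda(X''))$ meet at some time in $(s,1)$, then $\lambda$ is bad for some coordinate of $X'-X''$. The set of $(\lambda,X',X'')$ for which such a meeting occurs is a countable union of closed sets. Fubini's theorem and a union over $s\in T$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Both classes of rewards lie in $AC$ and contain the state rewards. By Lemmas~\ref{lem:weak} and~\ref{lem:compact}, it suffices to show that their values determine $\bX$ up to $\equiv$. For (1) this is Propositions~\ref{prop:noncolliding} and~\ref{prop:natural}. For (2), choose $\lambda$ as in Lemma~\ref{lem:sard} and apply Proposition~\ref{prop:noncolliding} to $(X,A^\lambda(X))$ and $(Y,A^\lambda(Y))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
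The process $\bX\otimes\bW$ is non-colliding in continuous time, and it has atomless transitions in discrete time. By Theorems~\ref{thm:state} and~\ref{thm:main}, convergence of the values is equivalent to $\AW(\bX^n\otimes\bW,\bX\otimes\bW)\to0$.

This distance equals $\AW(\bX^n,\bX)$. For one inequality, extend a coupling of $\bX^n$ and $\bX$ by the same independent $W$ on both sides. For the other, drop the coordinate $W$ from the paths and keep the filtrations. This does not increase the distance, and an independent enlargement of the filtration does not change the adapted distribution.
\end{proof}

\section{What optimal stopping cannot see}\label{sec:examples}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
It suffices to treat $N=3$, since the processes can be kept constant afterwards. Put $m:=k^2$. Let $\theta$ be uniform on the vectors in $\{0,1\}^m$ with an even sum for $\bX$, and on those with an odd sum for $\bY$. Let $J$ be uniform on $\{1,\dots,m\}$ and $\eta$ a fair sign, with $\theta,J,\eta$ independent. Put
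\[
 p:=\frac{2J-1}{2m}+\frac{\theta_J\,\eta}{4m}\ \in\ I_J,\qquad I_j:=\Big(\frac{j-1}m,\frac jm\Big).
\]
Let $X_1=X_2=0$. Given $(\theta,J,\eta)$, let $X_3=\pm1$ with probability $p/2$ each, and $X_3=0$ otherwise. Reveal $\theta$ at date $1$, $(J,\eta)$ at date $2$, and $X_3$ at date $3$. This defines two martingales.

The variable $Z_1$ determines $\nu_\theta:=\Law(p|\theta)$, which in turn determines $\theta$. So the two laws of $Z_1$ are mutually singular.

By dynamic programming, the value of \eqref{eq:control} is
\[
 \E\Big[\max_{a\in\mathcal A}\int\varphi_a\dd\nu_\theta\Big],
\]
where each $\varphi_a$ is a maximum of at most $k$ affine functions of $p$. Together the $\varphi_a$ have at most $k(k-1)<m$ kinks. So all of them are affine on some $I_j$, and the integrals do not depend on $\theta_j$. The other coordinates of $\theta$ are independent fair bits in both models. Hence the values agree. Optimal stopping is a problem of this kind with two actions.

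In continuous time, reveal $\theta$ at time $0$, $(J,\eta)$ at time $1/3$, and the bit $\xi:=|X_3|$ at time $2/3$. Let the path be $\xi B_{(t-2/3)^+}$, where $B$ is an independent Brownian motion which is revealed as it runs. The adapted distributions differ as before. Up to time $2/3$ the reward is a deterministic function of time. The Snell envelope at $2/3$ is a function of $\xi$. At $1/3$ it is therefore $\varphi(p)$, where $\varphi$ is the maximum of a constant and an affine function. At $0$ it is the maximum of a constant and $\int\varphi\dd\nu_\theta$. The same argument applies.
\end{proof}

\begin{remark}
In the discrete example, $\Law(X|\F_1)$ is deterministic and $(p,X_3)$ has the same law in both models. So their prediction processes $(\Law(X|\F_t))_t$ have the same law. This remains true for $\bX\otimes\bW$ and $\bY\otimes\bW$, which have no silent news. Thus, on processes without silent news, the topologies of Aldous and Hellwig are still strictly coarser than the weak adapted topology. Theorem~\ref{thm:main} cannot be obtained by passing through them.
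\end{remark}

\begin{example}\label{ex:rotation}
In discrete time, atomless transitions do not make state rewards sufficient. Let $\Theta$ be an orthogonal $2\times2$ matrix, revealed at date $1$. For $\bX$ it is a uniformly distributed rotation, and for $\bY$ a uniformly distributed reflection. Let $X_1=0$, let $X_2$ be uniform on $(0,2]$ and independent of $\Theta$, and put $i:=\lceil X_2\rceil$. Given $(\Theta,X_2)$, let $X_3$ have the density
\[
 1+\tfrac12\big(\Theta_{i1}\cos2\pi x+\Theta_{i2}\sin2\pi x\big),\qquad x\in[0,1].
\]
The filtration is generated by $\Theta$ and the path. Since $Z_1$ determines $\Theta$, we have $\bX\not\equiv\bY$.

For a state reward $L$, there are deterministic $c\in\R$ and $u\in\R^2$ with $\E[L_3(X_3)|\F_2]=c+(\Theta u)_i$. Hence $V^L_1$ is a function of $\Theta u$, the same function in both models. In both models $\Theta u$ is uniform on the circle of radius $|u|$. So $v^L(\bX)=v^L(\bY)$.
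\end{example}

\end{document}
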